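# Status Updates with Priorities under Interference: Lexicographic Optimality and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which networks admit a *lex-age-optimal* policy, that is, a policy that minimizes every symmetric non-decreasing age penalty in stochastic order, one priority class after another. The network has an observed i.i.d. state that determines which sets of streams can transmit together. We call it *lex-schedulable* if such a policy exists for every priority assignment when the sources always have fresh packets and the initial ages are equal. We prove two characterizations. (i) Suppose that transmissions fail independently with a common probability in $(0,1)$ and that outcomes are fed back. Then the network is lex-schedulable if, and only if, the feasible sets of every state form a matroid and competing streams are statistically interchangeable for the greedy algorithm. In that case, one greedy policy is optimal for all initial ages and all arrivals that are synchronized within each class. (ii) An error-free network with a single state is lex-schedulable if, and only if, its feasible sets form a matroid. No symmetry is needed, and an optimal policy is computable in polynomial time. Finally, we consider slotted, error-free, single-state networks with one class of always-fresh sources and $d$-extendible constraints. There, one schedule keeps the sorted ages within a factor $O(1+\log d)$ of those of every other schedule at all times, and this order is tight.

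## I. Introduction

Monitoring and control systems need recent information about many remote processes at once. The Age of Information (**AoI**) [1] measures how old the information at a monitor is. When some streams matter more than others, as safety messages do in a vehicular network, the scheduler should first do its best for the critical streams and then use whatever freedom remains for the rest.

Maatouk, Sun, Ephremides, and Assaad [2] formalized this goal as *lex-age-optimality*, adapting a notion of Hajek and Seri [3]. For one exponential server and arrivals that are synchronized within each class, they showed that it is achieved by the Preemptive Priority, Maximum Age First, Last-Generated, First-Served (**PP-MAF-LGFS**) policy. The guarantee is very strong, since one policy is optimal for all symmetric non-decreasing penalties and all non-decreasing functionals. A wireless network, however, serves several streams at once, subject to interference and fading.

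The closest exact results concern symmetric channels: one unreliable channel [4], one exponential server [5], and identical parallel servers with errors [6]. Max-age matching over ON/OFF channels was shown to be asymptotically optimal in [7]. Under general interference, a link scheduling version of the problem is NP-hard [8], and stationary policies approximate the average age within a factor of two [9]. For prescribed service frequencies, Mendoza-Cadena *et al.* [10] obtain a factor of two on matroids and a tight logarithmic factor on general set systems. These works do not determine which networks admit an exactly optimal policy. We address that question, with the following contributions.

- **Networks with errors.** For arbitrary interference, observed i.i.d. fading, and independent errors of a common probability in $(0,1)$, we give a necessary and sufficient condition for lex-schedulability (Theorem 2). Whenever it holds, a greedy form of PP-MAF-LGFS is lex-age-optimal for all class-synchronized traffic (Theorem 1). The single server of [2] is a special case of Theorem 1.
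- **Static error-free networks.** Here the lex-schedulable networks are exactly the matroids (Theorem 3). This gives exactly optimal schedules for always-fresh sources with equal initial ages in asymmetric networks, such as an arbitrary connectivity graph between sources and channels.
- **Beyond matroids.** For one class of such sources in a slotted, static, error-free network with $d$-extendible constraints, the best worst-case factor that can be guaranteed for the whole sorted age vector is $\Theta(1+\log d)$ (Theorem 4).

Several ingredients are classical. Matroids characterize the optimality of the greedy algorithm for a single decision [11], [12]. Our coupling builds on the sample-path method of [2], [5], [6] and on the relabeling of channel states in [13]. Theorem 3 starts from the rank partition of Dias da Silva [14], and cyclic arrangements related to its schedule appear in [15].

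Section II describes the model, and Section III states the results. Section IV works out an example, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Notations and Definitions

We write $x^{[j]}$ for the $j$-th largest entry of a vector $\boldsymbol x$, and $A+e$ for $A\cup\{e\}$. For random vectors, $\boldsymbol X\le_{st}\boldsymbol Y$ means that $\Pr(\boldsymbol X\in\mathcal U)\le\Pr(\boldsymbol Y\in\mathcal U)$ for every upper set $\mathcal U$. If this holds in both directions, the two laws are equal. Processes are ordered through their finite-dimensional distributions [17].

Let $\mathcal F$ be a non-empty family of *feasible* subsets of a finite set $E$, closed under taking subsets. The *greedy set* of a list of elements is obtained by scanning the list and keeping each element whose addition preserves feasibility.

**Definition 1.** *Matroid:* The family $\mathcal F$ is a matroid if, for all $Y,Z\in\mathcal F$ with $|Y|<|Z|$, some $e\in Z\setminus Y$ satisfies $Y+e\in\mathcal F$.

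The *rank* $r(A)$ is the largest size of a feasible subset of $A$. A *circuit* is a minimal infeasible set, and a *loop* is an element that is infeasible on its own. We use three standard facts about matroids [16, Chs. 39, 40, 42].

- **(M1)** The greedy set of a list has exactly $r(A)$ elements in each prefix $A$ of the list.
- **(M2)** Let $K,S\subseteq E$ be disjoint, and let $Z$ be a maximal feasible subset of $K$. The sets $Y\subseteq S$ with $Y\cup Z\in\mathcal F$ form a matroid. It does not depend on $Z$, and its rank function is $A\mapsto r(A\cup K)-r(K)$.
- **(M3)** The largest size of a union of $k$ feasible sets is $\min_{A\subseteq E}\{|E\setminus A|+k\,r(A)\}$. Given $k$ disjoint feasible sets with a smaller union, Edmonds' augmenting algorithm finds in polynomial time $k$ disjoint feasible sets in which one size has grown by one and the other sizes are unchanged.

### B. Queuing Model

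A set $E$ of $N$ streams shares a network. A *priority assignment* is an ordered partition of $E$ into classes $E_1,\dots,E_I$, where class 1 has the highest priority. We write $E_{<i}=E_1\cup\dots\cup E_{i-1}$.

Transmissions take place at epochs $0<t_1<t_2<\cdots$ with $t_n\to\infty$, and we set $t_0=0$. At epoch $n$ the network is in state $\omega_n$. The states are i.i.d. on a finite set, and each has positive probability. State $\omega$ has a family $\mathcal F_\omega$ of feasible sets. Every stream is feasible on its own in at least one state. The network is *static* if it has only one state.

The scheduler observes $\omega_n$ and selects $X_n\in\mathcal F_{\omega_n}$. Each selected stream sends the last generated packet that it has received. Allowing older packets would change nothing, since replacing them by the freshest one can only lower the ages. Transmissions succeed independently with probability $q\in(0,1]$, and the outcomes are known before the next epoch.

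As in [2], generation and arrival times are synchronized within each class and are otherwise arbitrary. Let $W^i_n$ be the generation time of the freshest class-$i$ packet that has arrived by $t_n$, or $-\infty$ if there is none. Let $U_e(n)$ be the time-stamp held at the destination of stream $e\in E_i$ after epoch $n$, with $U_e(0)\le0$. Then

$$U_e(n)=\begin{cases}\max\{U_e(n-1),W^i_n\}&\text{if } e \text{ is delivered at epoch } n,\\ U_e(n-1)&\text{otherwise.}\end{cases}$$

Stream $e$ is *informative* at epoch $n$ if $U_e(n-1)<W^i_n$.

The *input* $\mathcal I$ consists of the epochs, the values $W^i_n$, and the initial time-stamps. All statements are for a given $\mathcal I$. The input is *standard* if all initial time-stamps equal some $U_0$ and $W^i_n=W_n$ for all $i$, with $U_0<W_1<W_2<\cdots$. Thus the initial ages are equal and every source has a new packet at every epoch.

We let $\Pi$ be the set of possibly randomized policies that do not use future states or outcomes. They may know $\mathcal I$.

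### C. Age Penalty Functions and Functionals

The age of stream $e$ at time $t\in[t_n,t_{n+1})$ is $t-U_e(n)$. We write $\boldsymbol\Delta^i_\pi(t)$ for the age vector of class $i$ under policy $\pi$. Policy $P$ *dominates* $\pi$ on class $i$ if

$$\{p_t\circ\boldsymbol\Delta^i_P(t),t\ge0\}\le_{st}\{p_t\circ\boldsymbol\Delta^i_\pi(t),t\ge0\}\tag{1}$$

for every family $(p_t)$ of symmetric non-decreasing penalty functions. The expectations of non-decreasing functionals of the penalty process, such as its time average, are then ordered as well [17].

We will work with the *counts*

$$C^i(n,s)=|\{e\in E_i:U_e(n)<s\}|.$$

They are related to (1) in two ways.

- **(C1)** If, under some coupling, $C^i_P(n,s)\le C^i_\pi(n,s)$ for all $n$ and $s$, then the sorted age vectors are ordered at all times, and (1) holds.
- **(C2)** If (1) holds, then every finite vector of class-$i$ counts is stochastically smaller under $P$ than under $\pi$. To see this, give each count $C^i(n,s)$ its own time $t\in[t_n,t_{n+1})$ and set $p_t(\boldsymbol x)=|\{j:x^j>t-s\}|$.

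## III. Multi-class Multi-stream Scheduling under Interference

### A. Lexicographic Optimality and Matroids

**Definition 2.** *Lex-age-optimality* [2]: Let $\Pi^0=\Pi$. For $i\ge1$, let $\Pi^i$ consist of the policies in $\Pi^{i-1}$ that dominate every policy in $\Pi^{i-1}$ on class $i$. The members of $\Pi^I$ are called lex-age-optimal.

These sets may be empty. To study when they are not, we fix one standard input. The results below do not depend on which one is chosen.

**Definition 3.** *Lex-schedulable network:* A network is lex-schedulable if, on the standard input, a lex-age-optimal policy exists for every priority assignment.

**Proposition 1.** *For any $q\in(0,1]$, if the network is lex-schedulable, then every $\mathcal F_\omega$ is a matroid.*

*Proof:* See Appendix A. ∎

Many service constraints are matroids. Examples are the sets of at most $c$ streams, the sets that can be matched to distinct channels in a connectivity graph, and the sets whose channel vectors at a multi-antenna receiver are linearly independent. In contrast, a conflict graph defines a matroid only if it is a disjoint union of cliques.

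### B. Lex-Age-Optimal Policy under Fading and Errors

**Definition 4.** *Greedy PP-MAF-LGFS:* At each epoch, list the informative streams by class, highest priority first, and within each class by decreasing age, with ties broken arbitrarily. Schedule the greedy set of this list in the current state.

This policy needs neither the channel statistics nor future arrivals. To say when it is optimal, suppose that every state is a matroid.

**Definition 5.** *Blocks:* Two streams *compete* if they lie in a common circuit of some state. The blocks are the connected components of this relation.

A set is feasible exactly when it contains no circuit, so feasibility is decided separately in each block.

**Definition 6.** *Interchangeable streams:* For an ordering $\sigma$ of $E$, let $G(\sigma)\subseteq\{1,\dots,N\}$ be the set of positions occupied by the greedy set of $\sigma$ in a random state. Two streams are interchangeable if swapping them in any ordering $\sigma$ leaves the law of $G(\sigma)$ unchanged.

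Interchangeability is an equivalence relation. It holds, in particular, if swapping the two streams preserves the law of $\mathcal F_\omega$.

**Theorem 1** (Lex-age-optimality of greedy PP-MAF-LGFS). *Fix a priority assignment and $q\in(0,1]$. If (i) every state is a matroid, and (ii) any two streams of the same class and the same block are interchangeable, then greedy PP-MAF-LGFS is lex-age-optimal for every input.*

*Proof:* We couple two policies so that they see the same ranks along their own age orders. A policy that is optimal for the higher classes must then match the greedy policy on those classes almost surely. This fixes the capacity left for the next class. The details are in Appendix B. ∎

For example, suppose that each stream independently draws its set of usable channels from a law that depends only on its class, and that each channel carries one packet per epoch. Then Theorem 1 applies for any numbers of streams, channels, and classes.

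The theorem also holds for random epochs that are independent of the states and errors. Taking Poisson epochs, one transmission per epoch, and $q=1$ recovers the theorem of [2].

In the presence of errors, the hypotheses of Theorem 1 are also necessary for lex-schedulability.

**Theorem 2** (Characterization with errors). *Let $0<q<1$. The following statements are equivalent.*

1. *The network is lex-schedulable.*
2. *Every state is a matroid, and any two competing streams are interchangeable.*
3. *Greedy PP-MAF-LGFS is lex-age-optimal for every priority assignment and every input.*

*Proof:* Theorem 1 shows that 2) implies 3), and 3) clearly implies 1). For the remaining implication, we show that errors can produce every age order under optimal scheduling. When two streams compete, each must therefore be an optimal choice for all penalties that ignore which of them was older. The two choices must then lead to statistically identical futures, and we propagate this identity to all orders. The details are in Appendix C. ∎

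In a static network, condition 2) says that the rank of a subset of a block depends only on its size. Hence a static network with errors is lex-schedulable exactly when the streams split into groups, each with its own pool of identical servers.

### C. Lex-Age-Optimal Policy for Static Error-Free Networks

Without errors or fading, the scheduler controls which age orders occur. As a result, the symmetry requirement disappears.

**Theorem 3** (Characterization of static error-free networks). *A static network with $q=1$ is lex-schedulable if, and only if, its feasible sets form a matroid.*

*In that case, for every priority assignment, there are fictitious initial ages such that greedy PP-MAF-LGFS, run as if it had started from them, is lex-age-optimal on the standard input. They can be computed in polynomial time from a feasibility oracle. Under this policy, any $k$ consecutive epochs update exactly*

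$$R_i(k)=\min_{A\subseteq E_i}\Big\{|E_i\setminus A|+k\big(r(A\cup E_{<i})-r(E_{<i})\big)\Big\}\tag{2}$$

*distinct streams of class $i$.*

*Proof:* We split each class into feasible age layers whose sizes are the increments of (2). We then show that a greedy step reproduces these sizes. The details are in Appendix D. ∎

The fictitious ages only break ties among streams that have not yet been served. Section IV shows that arbitrary tie-breaking can remain suboptimal forever.

### D. The Loss beyond Matroids

When no optimal policy exists, we may ask how close one policy can come to the optimum for all penalties at once.

**Definition 7.** *Extendibility* [18]: For an integer $d\ge1$, the family $\mathcal F$ is $d$-extendible if, whenever $Z\subseteq Y\in\mathcal F$ and $Z+e\in\mathcal F$, some $D\subseteq Y\setminus Z$ with $|D|\le d$ satisfies $(Y\setminus D)+e\in\mathcal F$.

Matroids have $d=1$, and the matchings of a graph have $d=2$. A conflict graph is $d$-extendible if its *interference degree*, the largest number of pairwise non-adjacent neighbors of a vertex, is at most $d$.

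**Theorem 4** (Simultaneous approximation). *Consider one class in a static network with $q=1$, on the slotted standard input $t_n=n$, $W_n=n-1$, $U_0=-1$.*

1. *If $\mathcal F$ is $d$-extendible, then some policy $P$ satisfies*
$$\Delta_P^{[j]}(t)\le c\,\Delta_\pi^{[j]}(t)\quad\text{for all }\pi\in\Pi,\ 1\le j\le N,\ t\ge0,\tag{3}$$
*with $c=81(\lceil\log_2d\rceil+3)$.*
2. *For every $d$, there is a conflict graph of interference degree at most $d$ on which (3) requires $c>\frac14\log_2d$.*

*Proof:* We use one cyclic schedule for each time scale. Schedules of very different throughputs share an epoch, and the streams displaced from one are handed to the next slower one. The details and the lower bound are in Appendix E. ∎

Inequality (3) gives $p_t(\boldsymbol\Delta_P(t))\le p_t(c\boldsymbol\Delta_\pi(t))$ for every symmetric non-decreasing $p_t$, with $c$ independent of $N$. The construction uses optimal covers by feasible sets, so we do not claim that it runs in polynomial time.

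## IV. Numerical Results

We illustrate Theorem 3 with an exactly computed example. There are $m$ roadside units, where $m$ is odd, and each decodes one packet per slot. There is one vehicle in range of each single unit and one in range of each pair of units. The $m(m+1)/2$ vehicles form one class, and the input is that of Theorem 4.

For $h=0,\dots,(m-1)/2$, the vehicles with ranges $\{u,u+h\}$, $u\in\mathbb Z_m$, form a feasible set. These sets partition the vehicles. Hence the optimal steady state has $m$ vehicles at each of the ages $1,\dots,(m+1)/2$.

Now consider the policy that visits the units cyclically and serves all vehicles in range of the visited unit. This set is feasible, because a vehicle with two units can use its other one. The vehicles not served in the last $k$ slots have only $m-k$ units available, and the next scheduled set contains $m-k$ of them. This policy is therefore also a run of greedy PP-MAF-LGFS. However, it has $m-k+1$ vehicles of age $k$ for $k=1,\dots,m$.

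| Steady state, at integer times | Theorem 3 | Unfavorable ties |
|---|---|---|
| Average age | $(m+3)/4$ | $(m+2)/3$ |
| Maximum age | $(m+1)/2$ | $m$ |
| Fraction of ages above 5, for $m=9$ | $0$ | $2/9$ |

Serving the oldest streams first is thus not enough on its own. The wrong ties almost double the maximum age.

## V. Conclusion

We have characterized lex-schedulable networks in two settings: arbitrary observed i.i.d. fading with a common error probability in $(0,1)$, and static networks without errors. Both require matroid constraints, and only the first requires symmetry. For one class in a slotted, static, error-free network, the worst-case loss beyond matroids is logarithmic in the extendibility. For error-free networks with fading, Proposition 1 gives a necessary condition and Theorem 1 a sufficient one, but we do not have a full characterization.

## Appendix A: Proof of Proposition 1

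We first record what optimality forces at a single epoch.

**Lemma 1** (One-step optimality). *On the standard input, let $P\in\Pi^k$, $n\ge1$, and $s\le W_n$. Put $O=\{e\in E_k:U_e(n-1)<s\}$. Almost surely, $X_n$ maximizes $|Y\cap O|$ among the sets $Y\in\mathcal F_{\omega_n}$ with $Y\cap E_{<k}=X_n\cap E_{<k}$.*

*Proof:* Suppose that a better set $Y$ exists with positive probability. Let $P'$ follow $P$, except that it schedules $Y$ at epoch $n$ on this event. From that epoch on, $P'$ keeps running $P$, giving it the true outcomes for $E_{<k}$ and independently simulated outcomes for the other streams.

The age processes of the first $k-1$ classes have the same law under $P'$ as under $P$. Hence $P'\in\Pi^{k-1}$. However,

$$\mathbb E[C^k(n,s)]=\mathbb E\big[|O|-q|X_n\cap O|\big]$$

is strictly smaller under $P'$. This contradicts (C2). ∎

Suppose that $\mathcal F_\omega$ is not a matroid. Choose $Y,Z$ that violate Definition 1 with $|Y\setminus Z|$ minimal. Since $Y\not\subseteq Z$, we can take $a\in Y\setminus Z$ and put $K=Y\setminus\{a\}$. By minimality, $K$ can be augmented twice from $Z$, say by $b$ and $c$. Thus

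$$K+a,\ K+b+c\in\mathcal F_\omega,\qquad K+a+b,\ K+a+c\notin\mathcal F_\omega.\tag{4}$$

Take the classes to be $K$, then $\{a,b,c\}$, then the remaining streams, omitting empty classes. Suppose that a lex-age-optimal policy exists. By Lemma 1 with $s=W_n$, it schedules all of $K$ whenever the state is $\omega$. By the same lemma and (4), it then schedules $b$ and $c$, and not $a$.

With positive probability, $\omega_1=\omega_2=\omega$ and both $b$ and $c$ are delivered at epoch 1. On this event, Lemma 1 with $n=2$ and $s=W_1$ has $O=\{a\}$, and it forces $a$ to be scheduled. This is a contradiction. ∎

## Appendix B: Proof of Theorem 1

Let $P$ be greedy PP-MAF-LGFS, and let $\pi\in\Pi$.

**• Step 1: Coupling.** Suppose that both policies have been run through epoch $n-1$. For each policy and each block, list the informative streams of the block by class and then by decreasing age. For $P$, use its own tie-breaking. The *common part* of the two lists of a block is the longest initial range of positions at which their streams have equal classes.

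Some permutation of $E$ that preserves all classes and blocks maps the common parts of $\pi$, position by position, onto those of $P$. By (ii), it is a product of swaps of interchangeable streams.

Concatenate the common parts of one policy and complete them to an ordering $\sigma$. Feasibility is decided block by block, so by (M1), $G(\sigma)$ determines the rank of every prefix of every common part. These ranks therefore have the same joint law for the two policies. We can thus draw one state for each policy, each with the correct law given the joint past, so that all these ranks agree.

For each block and class, draw new i.i.d. Bernoulli$(q)$ variables $\xi_1,\xi_2,\dots$. Under either policy, the $l$-th scheduled stream of that block and class succeeds if $\xi_l=1$. Here streams are taken in list order, with non-informative ones last. Each policy then evolves with its correct law.

**• Step 2: Induction over the classes.** Let $C^{B,k}(n,s)$ be the count restricted to block $B$ and class $k$. We prove the following three statements by induction on $k$.

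- **(a)** If $\pi\in\Pi^{k-1}$, then almost surely $C_P^{B,k}(n,s)\le C_\pi^{B,k}(n,s)$ for all $B,n,s$.
- **(b)** $P\in\Pi^k$.
- **(c)** If $\pi\in\Pi^k$, then almost surely equality holds in (a), and the two policies schedule equally many informative class-$k$ streams in every block and epoch.

We prove (a) by induction on $n$. It holds for $n=0$. Fix $B$ and assume it for $n-1$.

The number of informative class-$i$ streams in $B$ is $C^{B,i}(n-1,W^i_n)$. By (c) for the earlier classes, both lists begin with the same number $\ell$ of streams from $E_{<k}$, and their classes agree. These are followed by the class-$k$ streams, of which $P$ has no more than $\pi$. Hence all class-$k$ streams in the list of $P$ lie in the common part.

Let $\rho(h)$ be the common rank of the first $h$ positions. By (M1) and (c), both policies schedule exactly $\rho(\ell)$ of the first $\ell$ streams. Let $x_P(h)$ and $x_\pi(h)$ be the numbers scheduled among the first $h$ class-$k$ streams of the respective lists. For $h\le C_P^{B,k}(n-1,W^k_n)$, feasibility and (M1) give

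$$x_\pi(h)\le\rho(\ell+h)-\rho(\ell)=x_P(h).\tag{5}$$

If $s>W^k_n$, the counts do not change at epoch $n$. Otherwise, put $h=C_P^{B,k}(n-1,s)$ and $h'=C_\pi^{B,k}(n-1,s)$, so that $h\le h'$. The counted streams are the first $h$ and $h'$ class-$k$ streams of the two lists. Writing $\Xi(x)=\xi_1+\dots+\xi_x$, we obtain

$$C_P^{B,k}(n,s)=h-\Xi(x_P(h))\le h-\Xi(x_\pi(h))\le h'-\Xi(x_\pi(h'))=C_\pi^{B,k}(n,s).$$

The last inequality holds because the additional $h'-h$ streams account for at most $h'-h$ deliveries. This proves (a). Summing over the blocks and using (C1) proves (b).

If $\pi\in\Pi^k$, then $\pi$ also dominates $P$ on class $k$. By (C2), their class-$k$ counts have equal means. Together with (a), this gives almost sure equality for every block, every epoch, and every rational $s$, and hence for every $s$.

Taking $s=W^k_n$ above gives $h=h'$ and $\Xi(x_P(h))=\Xi(x_\pi(h))$. The variables $\xi_l$ are independent of the scheduling decisions at epoch $n$, so $q\,\mathbb E[x_P(h)]=q\,\mathbb E[x_\pi(h)]$. By (5), $x_P(h)=x_\pi(h)$ almost surely. This proves (c) and completes the induction.

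For random epochs, run both policies on the same epochs and compare the means of the counts at rational times. The rest of the proof is unchanged. ∎

## Appendix C: Proof of Theorem 2

Assume that $0<q<1$ and that the network is lex-schedulable. By Proposition 1, every state is a matroid. We must show that competing streams are interchangeable.

**• Preliminaries.** Let $S\subseteq E$ be non-empty, and make it class 1. We call the members of $\Pi^1$ *optimal*. They exist by assumption. Throughout, we consider only deliveries in $S$, and orderings of $S$ list the oldest stream first. By Lemma 1 and (M1), whenever the ages in $S$ are distinct, an optimal policy schedules in $S$ exactly the greedy set of the age order.

For an ordering $\sigma$ and a set $H$ of positions, let $g(\sigma,H)$ be the probability that exactly the positions in $H$ are delivered when the greedy set of $\sigma$ is scheduled in a random state. Let $\sigma^h$ be obtained by moving the stream in position $h$ to the end. For $m\ge0$, define

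$$\Gamma(\sigma;h_1,\dots,h_m,H)=g(\sigma_0,\{h_1\})\cdots g(\sigma_{m-1},\{h_m\})\,g(\sigma_m,H),$$

where $\sigma_0=\sigma$ and $\sigma_l=\sigma_{l-1}^{h_l}$. Write $\sigma\approx\tau$ if $\Gamma(\sigma;\cdot)=\Gamma(\tau;\cdot)$. This is an equivalence relation. Directly from the definition,

$$\sigma\approx\tau\ \Longrightarrow\ g(\sigma,\cdot)=g(\tau,\cdot),\ \text{ and }\ \sigma^h\approx\tau^h\text{ whenever }g(\sigma,\{h\})>0.\tag{6}$$

Since $0<q<1$, we have $g(\sigma,\{h\})>0$ exactly when position $h$ is in the greedy set in some state. This always holds for $h=1$. We call $\sigma\mapsto\sigma^1$ a *rotation*.

An ordering is *reachable* if, under some optimal policy and before some epoch, the ages in $S$ are distinct and ordered in that way with positive probability. If $\sigma$ is reachable and $g(\sigma,\{h\})>0$, then $\sigma^h$ is reachable.

Some ordering is reachable. Indeed, as long as some streams have never been delivered, Lemma 1 shows that with positive probability one of them is scheduled and is the only delivery. After $|S|$ such epochs, the ages are distinct.

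**• Step 1: Competing choices have identical futures.**

**Lemma 2** (Indifference). *Let $K$ and $L$ be lists such that the orderings $(K,u,v,L)$ and $(K,v,u,L)$ of $S$ are both reachable. If $K+u+v$ is a circuit of some state $\omega$, then*

$$(K,v,L,u)\approx(K,u,L,v).$$

*Proof:* Choose an optimal policy $P$, an epoch $n$, and a time-stamp vector with order $(K,u,v,L)$ that occurs before epoch $n$ with positive probability. Let $A$ be the event that this vector occurs and $\omega_n=\omega$. Define $P'$, $n'$, and $A'$ in the same way for $(K,v,u,L)$. In each case, renumber the epochs so that the chosen epoch is 0.

Fix $m$. Let $\boldsymbol Z$ record the following numbers for $l=0,\dots,m+1$:

- for each prefix of $(K,u,v,L)$ other than $(K,u)$, the number of its streams with no delivery in epochs $0,\dots,l$;
- for each $l'\in\{1,\dots,l\}$, the number of streams of $S$ with no delivery in epochs $l',\dots,l$.

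As sets, the prefixes used here are prefixes of both orderings. Hence, on $A$ and also on $A'$, $\boldsymbol Z$ is a vector of counts with deterministic thresholds.

Modify $P$ on $A$ as follows. It samples a history of $P'$ conditioned on $A'$, and then continues as $P'$ would. States and errors are i.i.d., so the law of $\boldsymbol Z$ given $A$ under the modified policy equals its law given $A'$ under $P'$. The modified policy agrees with $P$ outside $A$. Applying (C2) to each upper set therefore gives

$$[\boldsymbol Z_P\mid A]\le_{st}[\boldsymbol Z_{P'}\mid A'].$$

The same argument gives the reverse inequality, so the two laws are equal.

Now consider the following event. At epoch 0 there is exactly one delivery, and it is in $\{u,v\}$. At epochs $1,\dots,m$ the only deliveries are at positions $h_1,\dots,h_m$ of the current order, respectively. At epoch $m+1$ the delivered positions are $H$.

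This event is determined by $\boldsymbol Z$, through the same rule in both cases. The condition at epoch 0 is read from the prefix counts. After that epoch, and after each further single delivery, the recorded counts take all the values $1,\dots,|S|-1$, and a new count starts at $|S|$. A count with current value $h$ counts the $h$ oldest streams. Its next decrement is therefore the number of deliveries in the first $h$ positions.

At epoch 0, $P$ schedules $u$ and not $v$, whereas $P'$ schedules $v$ and not $u$. Both schedule $r_\omega(S)$ streams of $S$, where $r_\omega$ is the rank in state $\omega$. With $\kappa=q(1-q)^{r_\omega(S)-1}>0$, the two conditional probabilities of the event are

$$\kappa\,\Gamma\big((K,v,L,u);h_1,\dots,h_m,H\big)\quad\text{and}\quad\kappa\,\Gamma\big((K,u,L,v);h_1,\dots,h_m,H\big).$$

They are equal, which proves the lemma. ∎

**• Step 2: Every ordering of $E$ is reachable.** Call $a$ and $b$ *twins* if, in every state, either both are loops or $\{a,b\}$ is a circuit. Swapping twins preserves every $\mathcal F_\omega$. For $S=E$, it therefore maps each ordering to an equivalent one. It also maps optimal policies to optimal policies, and so preserves reachability.

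We claim that

$$\sigma=(a,b,\dots)\ \text{ and }\ g(\sigma,\{2\})=0\ \Longrightarrow\ a\text{ and }b\text{ are twins.}\tag{7}$$

The hypothesis says that $\{a,b\}$ is a circuit in every state in which $b$ is not a loop. At least one such state exists. Take $S=\{a,b\}$, for which both orderings are reachable by rotation. Lemma 2 gives $(b,a)\approx(a,b)$.

Comparing the probabilities that position 1 is delivered shows that $a$ and $b$ are non-loops with equal probability. Since $a$ is a non-loop whenever $b$ is, they are non-loops in the same states. This proves (7).

From now on, take $S=E$. The reachable orderings are closed under rotation. They are also closed under exchanging the first two entries. If $g(\sigma,\{2\})>0$, the exchange is the move $\sigma\mapsto\sigma^2$ followed by $N-1$ rotations. Otherwise, it is a swap of twins by (7). Rotation and this exchange generate all permutations of the positions, so every ordering is reachable.

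**• Step 3: Interchangeability.** Let $u$ and $v$ compete, and let $\bar\sigma$ denote $\sigma$ with $u$ and $v$ swapped. Put

$$\Sigma=\{\sigma:\sigma\approx\bar\sigma\}.$$

By Step 2 and Lemma 2, $\Sigma$ is non-empty. By (6), it is closed under rotation.

It is also closed under exchanging the first two entries. Let $\sigma\in\Sigma$, so that $g(\sigma,\{2\})=g(\bar\sigma,\{2\})$. If this value is positive, apply (6) with $h=2$ and then rotate both orderings $N-1$ times. If it is zero, the first two entries of each ordering are twins by (7). Exchanging them then leaves each ordering in its equivalence class.

Hence $\Sigma$ contains every ordering, and $g(\sigma,\cdot)=g(\bar\sigma,\cdot)$ for all $\sigma$. Finally,

$$\sum_{H'\supseteq H}g(\sigma,H')=q^{|H|}\Pr\big(H\subseteq G(\sigma)\big).$$

By inclusion–exclusion, $g(\sigma,\cdot)$ determines the law of $G(\sigma)$. Thus $u$ and $v$ are interchangeable. ∎

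## Appendix D: Proof of Theorem 3

Necessity is Proposition 1. For sufficiency, let $M_i$ be the matroid on $E_i$ given by (M2) with $K=E_{<i}$. By (M3), $R_i(k)$ is the largest size of a union of $k$ feasible sets of $M_i$. Put $R_i(0)=0$ and $\lambda_k=R_i(k)-R_i(k-1)$.

**• Step 1: Initialization.** We construct disjoint feasible sets $L_1,\dots,L_m$ of $M_i$ that cover its non-loops and satisfy $|L_k|=\lambda_k$. This is the rank partition of [14].

Suppose that $L_1,\dots,L_{k-1}$ have the required sizes. Start with $L_k=\emptyset$ and apply the augmentation in (M3) until the union has size $R_i(k)$. The first $k-1$ sets already have the largest possible total size, so only the size of $L_k$ can grow. We stop once all non-loops are covered. This takes at most $|E_i|$ augmentations in total.

Give the streams in $L_k$ the fictitious initial time-stamp $U_0-k$, and give the loops $U_0$. Let $P$ be the resulting greedy policy.

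**• Step 2: The layer sizes are preserved.** On the standard input, all streams are informative at every epoch. Thus $P$ schedules a maximal feasible subset of $E_{<i}$, and its choice $X\subseteq E_i$ is a greedy set of $M_i$.

Suppose that, before some epoch, the non-loops of $M_i$ form feasible layers $L_1,\dots,L_m$ of equal fictitious age, youngest first, with $|L_k|=\lambda_k$. Let

$$z_k=|X\cap(L_k\cup\dots\cup L_m)|.$$

By (M1), $z_k$ is the rank of $L_k\cup\dots\cup L_m$ in $M_i$. Since $L_k$ is feasible, $z_k\ge\lambda_k$. On the other hand, $L_1\cup\dots\cup L_{k-1}\cup X$ is a union of $k$ feasible sets and has size $R_i(k-1)+z_k$. Hence $z_k\le\lambda_k$.

It follows that $z_k=\lambda_k$ and $|L_k\setminus X|=\lambda_{k+1}$, where $\lambda_{m+1}=0$. After the epoch, the layers are

$$X,\quad L_1\setminus X,\quad\dots,\quad L_{m-1}\setminus X.$$

They are feasible and again have sizes $\lambda_1,\dots,\lambda_m$.

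After epoch $n\ge k$, the streams updated in the last $k$ epochs form the first $\min\{k,m\}$ layers. Their number is $R_i(k)$, which proves (2).

**• Step 3: Optimality.** Let $\pi\in\Pi^{i-1}$. Apply Lemma 1 with $s=W_n$ to the classes $1,\dots,i-1$ in turn. It shows that $\pi$ almost surely schedules a maximal feasible subset of $E_{<i}$ at every epoch. By (M2), its choices in $E_i$ are feasible in $M_i$.

Fix $n$ and $s>U_0$. The epochs $l\le n$ with $W_l\ge s$ are the last $k$ epochs, for some $k\ge0$. A stream has a time-stamp of at least $s$ exactly when it was updated in one of them. Hence

$$C^i_\pi(n,s)\ge|E_i|-R_i(k)=C^i_P(n,s).$$

For $s\le U_0$, both counts are zero. By (C1) and induction on $i$, we have $P\in\Pi^i$ for all $i$. ∎

## Appendix E: Proof of Theorem 4

### 1) Upper bound

Let $R(k)$ be the largest size of a union of $k$ feasible sets. It suffices to find a schedule $P$ in which any $ck$ consecutive epochs serve at least $R(k)$ distinct streams, for every $k$.

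Indeed, suppose that the $j$-th smallest age under $\pi$ at an integer time $n$ is $k$. If $ck\ge n+1$, there is nothing to prove, since no age exceeds $n+1$. Otherwise $j\le R(k)$, and $P$ has at least $j$ streams of age at most $ck$. Between epochs all ages grow at the same rate, so (3) persists.

We use the following consequence of Definition 7. For $Y,Z\in\mathcal F$, there is a set $X\in\mathcal F$ with

$$Z\subseteq X\subseteq Y\cup Z,\qquad|Y\setminus X|\le d|Z|.\tag{8}$$

To obtain it, insert the elements of $Z\setminus Y$ one at a time, each time protecting the part of $Z$ that is already present.

**• Step 1: Time scales.** List families that attain $R(1),R(2),R(4),\dots$ until one of them covers $E$. Delete repeated occurrences of streams, and sort the sets by decreasing size. This gives a partition of $E$ into feasible sets $F_1,F_2,\dots$, which we pad with empty sets. Put $f_h=|F_h|$ and $\Lambda(k)=f_1+\dots+f_k$.

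A family of at least $k$ sets that attains its value of $R$, or one that covers $E$, occurred among the first $4k$ listed sets. Sorting can only increase prefix sums, so

$$\Lambda(4k)\ge R(k).\tag{9}$$

Set $T_0=0$. For $g=1,2,\dots$, as long as $f_{T_{g-1}+1}>0$, define

$$y_g=f_{T_{g-1}+1},\qquad T_g=\max\big\{2T_{g-1},\ \max\{h:f_h>y_g/2\}\big\}.$$

Let $g^*$ be the last such index, and put $y_g=0$ for $g>g^*$. Then $T_g\ge2T_{g-1}$ and $y_{g+1}\le y_g/2$.

**• Step 2: The schedule.** Group the epochs into rounds of $\ell=\lceil\log_2d\rceil+3$ epochs. There is one *scanner* for each $g=1,\dots,g^*$. In round $\tau$, scanner $g$ visits the index $h\in\{1,\dots,T_g\}$ with $h\equiv\tau\pmod{T_g}$ and makes a *request*:

- if $h>T_{g-1}$, it requests $F_h$;
- otherwise, it requests the latest *leftover* recorded for index $h$ by scanner $g-1$ in an earlier round, or the empty set if there is none.

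The $l$-th epoch of the round handles the scanners $g\equiv l\pmod\ell$. Start from $Z=\emptyset$ and treat these scanners in decreasing order of $g$. For each request $Y$, replace $Z$ by the set $X$ in (8), and record $Y\setminus X$ as the leftover. The final set $Z$ is scheduled. Every request is a subset of some $F_h$, so it is feasible.

By induction over time, each request of scanner $g$ has size at most $y_g$, and each of its leftovers has size at most

$$d\sum_{j\ge1}y_{g+j\ell}\le d\,2^{2-\ell}\,y_{g+1}\le y_{g+1}/2.\tag{10}$$

Suppose that scanner $g$ visits $h$ in a round $\tau>2T_{g-1}$. We claim that every stream of $F_h$ outside the recorded leftover was served in rounds $\tau-2T_{g-1},\dots,\tau$.

This is clear if $h>T_{g-1}$. Otherwise, the request was recorded by scanner $g-1$ in a round $\tau'\in[\tau-T_{g-1},\tau-1]$. We have $\tau'>2T_{g-2}$ and $\tau'-2T_{g-2}\ge\tau-2T_{g-1}$, so the claim follows by induction on $g$.

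In any $2T_g$ consecutive rounds, scanner $g$ visits every index during the second half. By the claim and (10), these rounds serve at least

$$\Lambda(T_g)-T_g\,y_{g+1}/2\tag{11}$$

distinct streams of $F_1\cup\dots\cup F_{T_g}$.

**• Step 3: Any $20k$ consecutive rounds serve at least $\Lambda(k)$ streams.** Let $g\in\{0,\dots,g^*\}$ be the largest index with $T_g\le10k$, and put $y=y_{g+1}$. There are three cases.

*Case 1:* $g=g^*$. Then (11) equals $N$.

*Case 2:* $g<g^*$ and $T_g\ge2k$. We have $\Lambda(T_g)\ge\Lambda(k)+(T_g-k)y$, so (11) is at least $\Lambda(k)$.

*Case 3:* $g<g^*$ and $T_g<2k$. Then $T_{g+1}>10k>2T_g$, so $f_h>y/2$ for all $T_g<h\le T_{g+1}$. In $10k$ consecutive rounds, scanner $g+1$ visits at least $8k$ distinct indices in this range. By (10), each such visit serves at least $y/2-y_{g+2}/2\ge y/4$ streams. None of them is counted in (11), so the total is at least

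$$\Lambda(T_g)-ky+2ky=\Lambda(T_g)+ky\ge\Lambda(k).$$

Any $81\ell k$ consecutive epochs contain $80k$ full rounds. By Step 3 and (9), they serve at least $R(k)$ streams. This proves part 1.

### 2) Lower bound

Let $m=\lfloor\log_2d\rfloor+1$. For $l=1,\dots,m$, let group $V_l$ consist of $2^{m-l}$ mutually non-adjacent cliques of $6^l$ streams each. Streams in different groups always conflict. A feasible set has at most $2^{m-1}\le d$ elements, so the interference degree is at most $d$. Moreover, $|V_l|=2^m3^l$, and the earlier groups together contain fewer than $|V_l|/2$ streams.

Suppose that $P$ satisfies (3), and fix a sample path. For each large $n$, some policy serves all of $V_l$ in the $6^l$ epochs ending at $n$. By (3), $P$ must serve at least $|V_l|$ distinct streams in the $\lfloor c\,6^l\rfloor$ epochs ending at $n$. At least $|V_l|/2$ of them belong to $V_l\cup\dots\cup V_m$.

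Let $\theta_j$ be the fraction of epochs that $P$ devotes to $V_j$, in the limit along a subsequence on which all these fractions converge. Each such epoch serves at most $2^{m-j}$ streams. Therefore,

$$\sum_{j\ge l}\theta_j2^{m-j}\ge\frac{|V_l|}{2c\,6^l}=\frac{2^{m-l}}{2c}.$$

Dividing by $2^{m-l}$ and summing over $l$ gives

$$\frac m{2c}\le\sum_{j=1}^m\theta_j\sum_{l\le j}2^{l-j}\le2.$$

Hence $c\ge m/4>\frac14\log_2d$. ∎
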